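# The Oracle Complexity of Long-Term Constraints in Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term constraints allow an online algorithm to replace projections by evaluations of the constraint functions and their gradients. We determine how many evaluations a deterministic algorithm needs. In dimension $d$, the number required to bring both the average regret and the average constraint violation below $\varepsilon$ is $\min\{\varepsilon^{-2},\,d^2\log(1/\varepsilon)\}$, up to factors polylogarithmic in $d$ only. The classical offline bound has $d$ in place of $d^2$. Our lower bounds hold even if every evaluation returns an exact projection. For the upper bound, we give an algorithm for units connected by a time-varying directed graph. Over $T$ time-steps, it has dimension-free regret $\mathcal O(\sqrt T)$ and cumulative constraint violation $\mathcal O(1)$, and it evaluates the constraints at $\mathcal O(d^2\log T)$ points in total. The violation is zero when the feasible set has an interior. We extend the algorithm to strongly convex losses and to one-point bandit feedback.

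## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly picks a decision in a convex set $\mathcal X$ and then pays a convex loss that it could not foresee. Projected gradient descent has the optimal regret $\mathcal O(\sqrt T)$ [2], but it projects onto $\mathcal X$ in every time-step. Long-term constraints [3] avoid this cost: the learner only evaluates the functions defining $\mathcal X$, and may violate them provided that the accumulated violation is small. Yuan, Proutiere and Shi [1] developed this approach for networks of computing units. Their algorithm, DOCO-LTC, has regret $\mathcal O(T^{\max\{c,1-c\}})$ and violation $\mathcal O(T^{1-c/2})$ for any $c\in(0,1)$. Each of its units evaluates the constraints in every time-step.

Since the purpose of the relaxation is to make $\mathcal X$ cheaper to handle, we ask how often $\mathcal X$ has to be consulted at all. Suppose, for example, that email servers train a common spam filter under a bound on its error over a large reference corpus. One evaluation of this constraint is a pass over the corpus, and costs far more than processing one email. For a loss that does not change, $\mathcal O(\min\{\varepsilon^{-2},d\log(1/\varepsilon)\})$ evaluations give accuracy $\varepsilon$ [4]. This paper establishes the online counterpart of that bound, with a matching lower bound.

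### 1.1 Distributed Online Convex Optimization (DOCO) Framework

We use the framework of [1]. There are $N$ units, and the directed graph $\mathcal G_t$ specifies which units can send a message to which at the end of time-step $t$.

**Optimization process.** In time-step $t$, unit $i$ selects $x_i(t)\in\mathbb R^d$. It then receives feedback on its convex loss $\ell_{i,t}$: a subgradient at $x_i(t)$ under full information, or one value under bandit feedback.

**Decision constraints.** The feasible set is $\mathcal X=\{x: c_s(x)\le0,\ s=1,\dots,p\}$. An *evaluation* at $x$ returns the values $c_s(x)$ and a subgradient of each $c_s$. Units may evaluate at any point and at any time, and they have no other access to $\mathcal X$.

**Regret, violation and evaluations.** The system-level regret and the cumulative absolute constraint violation are
$$
\mathsf{SReg}(T)=\max_i\max_{x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^N\big[\ell_{j,t}(x_i(t))-\ell_{j,t}(x)\big],\qquad
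\mathsf{CACV}(T)=\sum_{t=1}^T\sum_{i=1}^N\sum_{s=1}^p[c_s(x_i(t))]_+ .
$$
We add a third measure, $\mathsf{Eval}(T)$, the number of distinct points at which the network evaluates the constraints.

### 1.2 Main Results

Let $G$ bound the gradients, $R$ the radius of $\mathcal X$, and $D$ the time a message needs to cross the network.

**Full-information feedback.** Our algorithm guarantees
$$
\mathsf{SReg}(T)\le5NGR\sqrt{DT},\qquad \mathsf{CACV}(T)\le NpGR,\qquad \mathsf{Eval}(T)=\mathcal O(d^2\log T).
$$
If $\mathcal X$ contains a ball of radius $R/\kappa$, then $\mathcal O(d^2\log(\kappa T))$ evaluations give the same regret with no violation. For strongly convex losses, the regret is logarithmic in $T$.

**Fundamental limits.** Consider one unit with a budget of $Q$ evaluations. For $Q$ up to order $d^2/\log^2d$, every deterministic algorithm has regret plus violation $\Omega(GRT/\sqrt Q)$. Moreover, average regret and violation $\varepsilon\le d^{-18}$ require $\Omega(d^2\log(1/\varepsilon)/\log d)$ evaluations. Thus, for $T\ge\mathrm{poly}(d)$, our algorithm is optimal up to a factor $\log d$. Tolerating a violation $T^{3/4}$, or even $T^{0.99}$, can save no more than a factor $\mathcal O(\log d)$.

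**Bandit feedback.** With one loss value per time-step, we retain the $T^{3/4}$ regret of [1], with constant violation and logarithmically many evaluations.

### 1.3 Related Work

The algorithms of [1, 3, 5, 6] evaluate the constraints in every time-step. With the same access, Sinha and Vaze [7] obtain regret $\mathcal O(\sqrt T)$ and violation $\mathcal O(\sqrt T\log T)$. Hutchinson and Alizadeh [8] remove the violation when a strictly feasible point is known, with a regret that depends on the conditioning. The methods of [9, 10] solve a program involving the constraints in each time-step. Algorithms based on a separation or membership oracle [11, 12, 13] make order $T$ calls or more. Among them, Mhammedi [13] attains regret $\tilde{\mathcal O}(\sqrt{dT}+\kappa d)$. A single projection suffices in stochastic optimization [14], but that method also evaluates the constraint in every iteration.

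For linear minimization oracles, tight dimension-free bounds have recently been established [15, 16, 17]. They concern a different oracle and do not locate the budget at which a finite dimension starts to help. Vempala [18] proves a nearly quadratic offline lower bound for membership oracles. Our quadratic bound has a different origin, since it holds for oracles whose offline complexity is nearly linear in $d$.

We borrow several ideas. Our potential has the form of Karmarkar's [19], with a volumetric barrier in the spirit of Vaidya [20] and optimal-design weights [21]. Infrequent updates of a barrier Hessian were used for OCO in [22]. Paying for restarts with negative regret is familiar from bandit convex optimization [23]. Blocks and interleaved learners are standard in networks [24, 25]. The lower bounds use resisting oracles [4] and Maurey's sampling argument [26].

**Notation and Terminology.** The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The standard basis is $e_1,\dots,e_d$, and $n=d+1$. In theorems and proofs, $\mathcal O$ and $\Omega$ hide universal constants only.

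## 2 Full-Information Feedback

We make the first three assumptions of [1]. Doubly stochastic weights are not needed.

**Assumption 1.** $\mathcal X$ is nonempty and contained in $\mathcal B=\{x:\|x\|\le R\}$.

**Assumption 2.** The functions $\ell_{i,t}$ and $c_s$ are convex, with subgradients of norm at most $G$ on $\mathcal B$.

**Assumption 3.** For some integer $B$ and all $k\ge0$, the union of $\mathcal G_{kB+1},\dots,\mathcal G_{(k+1)B}$ is strongly connected.

We divide time into blocks of $D$ time-steps, where $D$ is such that a relayed message reaches every unit within one block. Under Assumption 3, $D=\max\{1,(N-1)B\}$ suffices. On a fixed graph, the diameter suffices. We take $T=2DM$ for an integer $M$. For other horizons, the remaining time-steps add at most $4NDGR$ to the regret.

**Tests and cuts.** Fix a tolerance $\nu\ge0$, and let $\mathcal X_\nu=\{x\in\mathcal B:\max_sc_s(x)\le\nu\}$. A *test* of a point $x_0$ passes if $x_0\in\mathcal X_\nu$, and costs at most one evaluation. A failed test yields a *cut* $a(x)=\gamma^\top(x_0-x)$. Here $\gamma=x_0$ if $x_0\notin\mathcal B$, and otherwise $\gamma$ is a subgradient of a constraint exceeding $\nu$. A cut is nonconstant, vanishes at $x_0$, and is nonnegative on $\mathcal X_\nu$.

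**The potential.** The learner keeps a list $\mathcal A$ of cuts, which defines the open polytope $P=\{x:a(x)>0\text{ for all }a\in\mathcal A\}$. It also keeps a quadratic function $F$, the *reserve*. The value $F(x)$ measures the regret against $x$ that the learner can still afford.

Write $a(x)=\hat a^\top(x,1)$ and $b_a(x)=\hat a/a(x)$. For a probability vector $w$ on $\mathcal A$ and $x\in P$, define
$$
W_w(x)=\sum_aw_ab_a(x)b_a(x)^\top,\qquad \varphi_w=\tfrac12\log\det W_w,\qquad \varphi=\max_w\varphi_w,\qquad \Phi=n\log F+\varphi .
$$
At a minimizer $y$ of $\Phi$, put
$$
v_a=\frac{\nabla a}{a(y)},\qquad \bar v=\sum_aw_av_a,\qquad H=n\sum_aw_a(v_a-\bar v)(v_a-\bar v)^\top,\tag{1}
$$
where $w$ maximizes $\varphi_w(y)$ and satisfies $\nabla F(y)=F(y)\bar v$. Lemma 1 shows that such a $w$ exists.

---

**Algorithm 1: Base learner**

**Input:** tolerance $\nu$, reserve $F_0>0$, curvature $h_0>0$, modulus $\sigma\ge0$.

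**Initialize:** $\beta=1/100$, $\ \mathcal A=\{R\pm e_j^\top x:j\le d\}$, $\ F(x)=F_0+\frac{h_0}2\|x\|^2$.

Repeat the following *phase*.

1. Compute $y$ and $H$ as in (1). Let $hI=\nabla^2F$, $\ \lambda=n/F(y)$, $\ S=H+\lambda hI$, and $\|\cdot\|_*=\|\cdot\|_{S^{-1}}$. These are fixed during the phase.
2. Test the $2d$ points $y\pm12\beta S^{-1/2}e_j$. If a test fails, add its cut to $\mathcal A$ and end the phase.
3. Set $\theta=\bar\theta=0$ and $E_0=0$. In each round:
   - **(a)** Play $z=y-S^{-1}\big(4\bar\theta+6(\theta-\bar\theta)\big)$ and receive $g$. Add $\lambda g$ to $\theta$. Add $g^\top(x-z)+\frac\sigma2\|x-z\|^2+4\|g\|^2/h$ to $F(x)$.
   - **(b)** Let $E=2\|\theta\|_*^2+\|\theta-\bar\theta\|_*^2+E_0$. If $E\ge2\beta^2$ or $\nabla^2F\succeq2hI$, end the phase.
   - **(c)** Otherwise, if $\|\theta-\bar\theta\|_*^2\ge\beta^2/d$, add $\|\theta-\bar\theta\|_*^2$ to $E_0$, set $\bar\theta=\theta$, and test $y-8S^{-1}\bar\theta$. If the test fails, add its cut to $\mathcal A$ and end the phase.

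---

Each decision is a convex combination of points that have passed a test. The steps in 3(a) are deliberately longer than would be needed to follow the minimizer of $\Phi$. As a result, whenever the gradients force a new test, the learner gains reserve. After $\mathcal O(d)$ tests, either this gain or a cut has raised $\min\Phi$ by a constant, and $\min\Phi$ can only rise by $\mathcal O(d\log(\kappa T))$ in total.

A round takes $\mathcal O(d^2)$ arithmetic operations. Step 1 does not involve the constraints. It minimizes $\lambda F(x)+\varphi(x)-n\log\lambda$, which is a convex function of $(\lambda x,\lambda)$. As is usual in oracle complexity, we assume that this is done exactly.

---

**Algorithm 2: DOCO with few evaluations**

Every unit holds two copies of Algorithm 1, one for odd blocks and one for even blocks. In block $k$, unit $i$ does the following.

1. It plays the current decision of the corresponding copy throughout the block, and sums the subgradients of its losses.
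2. It relays the sums from block $k-1$, each labeled with its origin.
3. At the end of the block, it adds up these $N$ sums, divides by $ND$, and passes the result as $g$ to the copy that played block $k-1$.

---

**Theorem 1 (Convex loss functions and full-information feedback).** *Let Assumptions 1–3 hold, and let $\mathcal X_\nu$ contain a ball of radius $R/\kappa$. With $F_0=GR\sqrt M/6$, $h_0=3G\sqrt M/R$ and $\sigma=0$, Algorithm 2 satisfies*
$$
\mathsf{SReg}(T)\le3\sqrt2\,NGR\sqrt{DT},\qquad \mathsf{CACV}(T)\le NpT\nu,\qquad \mathsf{Eval}(T)=\mathcal O\big(d^2\log(\kappa T)\big).
$$
*For $\nu=GR/T$, the hypothesis always holds with $\kappa=2T$.*

When $\mathcal X$ has an interior, one may take $\nu=0$. The algorithm needs to know neither $\kappa$ nor a feasible point.

**Communication cost.** A message contains at most $N$ vectors. This can be reduced to one vector and one number: in each block, the units draw random priorities and relay only the sum of highest priority. That sum, divided by $D$, has norm at most $G$ and is an unbiased estimate of $g$. For losses fixed in advance, the regret bound then holds in expectation by Lemma 4, and the other two bounds hold surely. On a cycle, the resulting order $N^{3/2}\sqrt T$ is optimal even with unlimited projections [24].

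**Theorem 2 (Strongly convex loss functions and full-information feedback).** *Suppose in addition that the losses are $\sigma$-strongly convex on $\mathcal B$. With $F_0=G^2/\sigma$ and $h_0=\sigma$, the bounds of Theorem 1 on $\mathsf{CACV}$ and $\mathsf{Eval}$ hold, and*
$$
\mathsf{SReg}(T)\le\frac{20NDG^2}{\sigma}(1+\log T).
$$

## 3 Fundamental Limits

In this section, algorithms are deterministic and measurable, and $N=p=1$. The lower bounds extend to any network. Indeed, if all units have the same linear loss, one unit can simulate the network and play the average decision. Its regret and violation are then at most $\mathsf{SReg}(T)/N$ and $\mathsf{CACV}(T)/N$.

Our hard instances have linear losses and the constraint $c(x)=\operatorname{dist}(x,\mathcal X)$, up to scaling. An evaluation at $x$ is then equivalent to the projection of $x$ onto $\mathcal X$. Both theorems below therefore also bound the number of projections.

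**Theorem 3 (Subquadratic budgets).** *There are universal constants $d_0$ and $\gamma_0>0$ with the following property. Let $d\ge d_0$, $\ 1\le Q\le\gamma_0d^2/\log^2d$ and $T\ge2Q+256$. For every algorithm that always makes at most $Q$ evaluations, there is an instance on which*
$$
\mathsf{SReg}(T)+\mathsf{CACV}(T)\ge\gamma_0\,\frac{GRT}{\sqrt Q}.
$$

Offline, the error decays exponentially once $Q$ exceeds $d$. Online, the dimension-free rate persists until $Q$ is nearly $d^2$.

Let $Q^\star(d,\varepsilon,T)$ be the smallest $Q$ for which some algorithm guarantees $\mathsf{SReg}(T)\le\varepsilon GRT$, $\mathsf{CACV}(T)\le\varepsilon GRT$ and $\mathsf{Eval}(T)\le Q$ on all instances. By scaling, it does not depend on $G$ or $R$.

**Theorem 4 (High accuracy).** *For $d\ge8$, $\ \varepsilon\le d^{-18}$ and every $T$,*
$$
Q^\star(d,\varepsilon,T)\ge\Big\lfloor\frac d4\Big\rfloor^2\Big\lfloor\frac{\log(1/\varepsilon)}{18\log d}\Big\rfloor .
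$$

Combining the upper and lower bounds gives our main result.

**Theorem 5 (Oracle complexity of long-term constraints).** *There are universal constants $d_0$ and $\varepsilon_0>0$ such that, for $d\ge d_0$, $\ \varepsilon\le\varepsilon_0$ and $T\ge\varepsilon^{-3}$,*
$$
\Omega\big(q/\log^3d\big)\le Q^\star(d,\varepsilon,T)\le\mathcal O\big(q\log^2d\big),\qquad\text{where } q=\min\{\varepsilon^{-2},\ d^2\log(1/\varepsilon)\}.
$$
*For $\varepsilon\le d^{-18}$, these bounds improve to $\Omega(q/\log d)$ and $\mathcal O(q)$.*

## 4 One-Point Bandit Feedback

As in [1], each unit now observes its loss at one point of $\mathcal B$ near its decision, and performance is measured at the decisions. The losses are fixed in advance.

**Assumption 4.** $|\ell_{i,t}|\le C$ on $\mathcal B$.

When its decision is $z$, unit $i$ draws a fresh vector $u$ uniformly from the unit sphere. In Algorithm 2, it replaces its subgradient by the estimator of [27],
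$$
\frac{(1-\pi)d}{\pi R}\,\ell_{i,t}\big((1-\pi)z+\pi Ru\big)\,u,\qquad \pi=\min\Big\{1,\ \Big(\frac{dC}{GR\sqrt{NT}}\Big)^{1/2}\Big\}.
$$

**Theorem 6 (Convex functions with bandit feedback).** *Add Assumption 4 to the hypotheses of Theorem 1. In $F_0$ and $h_0$, replace $G$ by $\tilde G=\big(G^2+d^2C^2/(\pi^2R^2ND)\big)^{1/2}$. Then*
$$
\mathbb E\,\mathsf{SReg}(T)\le3\sqrt2\,NGR\sqrt{DT}+9\sqrt{dCGR}\,(NT)^{3/4}.
$$
*Moreover, $\mathsf{CACV}(T)\le NpT\nu$ and $\mathsf{Eval}(T)=\mathcal O(d^2\log(\kappa NT))$ hold surely.*

The exponent $3/4$ is that of [1], where it comes with a violation of order $T^{5/8}$. It is not the optimal exponent: with unrestricted access to $\mathcal X$, regret of order $\sqrt T$ is attainable up to logarithms [23, 28].

## 5 Conclusions

We have determined the deterministic oracle complexity of OCO with long-term constraints, up to factors polylogarithmic in the dimension. It is the offline complexity with $d$ replaced by $d^2$. For long horizons, optimal regret with constant violation costs essentially no more evaluations than any polynomially sublinear regret and violation. The remaining logarithmic factors are open. So is the complexity for randomized algorithms whose guarantees hold only in expectation, which our lower bounds do not cover.

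## Appendix A. Proof of Theorem 1

### A.1 Key lemmas

Throughout, $\mathcal X_\nu$ contains a ball of radius $r=R/\kappa$ centered at some $x^\circ$. Every cut satisfies $a(x^\circ)\ge r\|\nabla a\|>0$, so $x^\circ\in P$. Also $\mathcal X_\nu\subseteq\overline P$.

**Lemma 1 (Centering).** *Suppose that $F>0$ on $\overline P$. Then $\Phi$ has a minimizer $y\in P$, and some maximizer $w$ of $\varphi_w(y)$ satisfies $\nabla F(y)=F(y)\bar v$. For this $w$,*
$$
\|v_a-\bar v\|_{H^{-1}}\le1\ \text{ for all } a\in\mathcal A,\qquad \|\bar v\|_{H^{-1}}\le1,\tag{2}
$$
$$
\varphi_w(y+\xi)\ge\varphi(y)-n\sum_aw_a\log(1+v_a^\top\xi)\quad\text{whenever } y+\xi\in P.\tag{3}
$$

*Proof.* The vectors $\hat a$ span $\mathbb R^n$, and $P$ is bounded. For uniform weights, the least eigenvalue of $W_w(x)$ is therefore bounded away from zero on $P$, while the trace diverges at $\partial P$. Hence $\Phi\to\infty$ at $\partial P$, and a minimizer $y$ exists.

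Let $w$ maximize the concave function $w\mapsto\log\det W_w(y)$. Its partial derivatives are $b_a^\top W_w^{-1}b_a$, and their $w$-average is $n$. By optimality, they are all at most $n$, with equality when $w_a>0$. It follows that $\nabla\varphi_w(y)=-n\bar v$.

By Danskin's theorem, the derivative of $\Phi$ at $y$ in a direction $\xi$ is the maximum of $n(\nabla F(y)/F(y)-\bar v)^\top\xi$ over the maximizers $w$. This is nonnegative for all $\xi$. The maximizers form a compact convex set and $\bar v$ is linear in $w$, so by separation one of them has $\bar v=\nabla F(y)/F(y)$.

A linear map of determinant one sends every $b_a(y)$ to $(v_a,1)$. Taking a Schur complement gives
$$
\det W_w(y)=\det(H/n),\qquad b_a^\top W_w^{-1}b_a=1+n\|v_a-\bar v\|^2_{H^{-1}}.\tag{4}
$$
This proves the first part of (2). The second part follows because $0$ is a convex combination of the vectors $v_a$ of the two cuts $R\pm e_1^\top x$.

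By the Cauchy–Binet formula, $(\tau_a)\mapsto\log\det\sum_aw_ae^{\tau_a}b_a(y)b_a(y)^\top$ is convex. Its gradient at $0$ is $(nw_a)$. The tangent inequality at $\tau_a=-2\log(1+v_a^\top\xi)$ is (3). $\square$

**Lemma 2 (Feasibility).** *A phase makes at most $4d$ tests, and all its decisions lie in $\mathcal X_\nu$. Every tested point $x_0$ satisfies $\|x_0-y\|_S\le12\beta$.*

*Proof.* Step 3(c) is reached only when $E<2\beta^2$. Hence $\|\bar\theta\|_*<\beta$ and $E_0<2\beta^2$ at all times. The first inequality gives the bound on tested points. Each test in 3(c) adds at least $\beta^2/d$ to $E_0$, so there are fewer than $2d$ such tests.

A decision is the midpoint of $y-8S^{-1}\bar\theta$ and $y-12S^{-1}(\theta-\bar\theta)$, where $\|\theta-\bar\theta\|_*<\beta/\sqrt d$. The hull of the points tested in Step 2 contains $\{x:\|x-y\|_S\le12\beta/\sqrt d\}$, and so contains both $y$ and the second point. The first point either equals $y$ or has passed a test. $\square$

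The next lemma is the core of the upper bound.

**Lemma 3 (Progress).** *Suppose that $F>0$ on $\overline P$ when a phase begins. Then this remains true throughout the phase. If the phase ends with $E\ge2\beta^2$ or with a cut, then $\min\Phi$ increases by at least $\beta^2/4$. Otherwise it decreases by at most $2\beta^2$.*

*Proof.* Let $F,P,\Phi$ refer to the start of the phase, and let $F'$ be the reserve after any number of its rounds.

*Step 1: a change of variables.* Fix $x=y+\xi\in\overline P$, and let $m=1+\bar v^\top\xi=\sum_aw_aa(x)/a(y)$. Then $m>0$, because the vectors $\hat a$ with $w_a>0$ span $\mathbb R^n$. Put
$$
\zeta=\xi/m,\qquad \mu=1/m=1-\bar v^\top\zeta,\qquad \rho=\|\zeta\|_H,\qquad t_a=(v_a-\bar v)^\top\zeta .
$$
We have $a(x)/a(y)=m(1+t_a)$, so $t_a\ge-1$. By (1) and (2),
$$
|t_a|\le\rho,\qquad|\mu-1|\le\rho,\qquad\sum_aw_at_a=0,\qquad n\sum_aw_at_a^2=\rho^2 .
$$
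Expanding $\sum_aw_a(1+t_a)(\rho-t_a)\ge0$ shows that $\rho\le n$. For $x\in P$, (3) and the inequality $t-\log(1+t)\ge t^2/(2+2|t|)$ give
$$
\varphi_w(x)\ge\varphi(y)-n\log m+\frac{\rho^2}{2(1+\rho)}.\tag{5}
$$

*Step 2: the gain.* Let $\Gamma=\lambda\sum g^\top(y-z)$ and $U=\lambda\sum\|g\|^2/h$, where the sums run over the rounds of the phase so far. Since $S\succeq\lambda hI$, we have $\sum\|\lambda g\|_*^2\le U$.

Consider a maximal run of rounds with the same $\bar\theta$, in which $\theta$ changes by $\Delta$. Its contribution to $\Gamma$ is
$$
4\bar\theta^\top S^{-1}\Delta+3\|\Delta\|_*^2-3\sum\|\lambda g\|_*^2
=2\|\bar\theta+\Delta\|_*^2-2\|\bar\theta\|_*^2+\|\Delta\|_*^2-3\sum\|\lambda g\|_*^2 .
$$
Summing over the runs yields $\Gamma\ge E-3U$.

*Step 3: the reserve.* By Lemma 1, $F(x)=mF(y)+\frac h2\|\xi\|^2$. With $\omega=\sqrt{\lambda h}\,\|\zeta\|$, the update in 3(a) gives
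$$
F'(x)\ge mF(y)\Big(1+\frac Zn\Big),\qquad Z=\frac{\omega^2}{2\mu}+\theta^\top\zeta+\mu(\Gamma+4U).\tag{6}
$$
Write $\theta=\theta^-+\lambda g$, where $g$ is the latest gradient. If there has been no round, both terms are zero. The phase had not ended before that round, so $\|\theta^-\|_*\le\beta$. Since $\|\zeta\|_S\le\rho+\omega$,
$$
\theta^\top\zeta\ge-\beta\rho-\beta\omega-\sqrt U\omega\ge-\beta\rho-\frac{\omega^2}{2\mu}-\mu\beta^2-\mu U .
$$
With Step 2, this gives $Z\ge-\beta\rho+\mu(E-\beta^2)$. Let $\iota=1$ if $E\ge2\beta^2$, and $\iota=-1$ otherwise. Using $|\mu-1|\le\rho$, we get
$$
Z\ge Z_0:=\iota\beta^2-1.01\beta\rho .
$$
Since $\rho\le n$, we have $Z_0\ge-n/2$. Thus $F'(x)>0$, which is the first claim.

*Step 4: the potential.* Using $\rho\le n$ again,
$$
n\log(1+Z_0/n)\ge Z_0-Z_0^2/n\ge\iota\beta^2-1.1\beta\rho-\beta^4 .
$$
For $x\in P$, (5) and (6) now give
$$
n\log F'(x)+\varphi_w(x)\ge\Phi(y)+\iota\beta^2+\chi(\rho),\qquad \chi(\rho)=\frac{\rho^2}{2(1+\rho)}-1.1\beta\rho-\beta^4.\tag{7}
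$$
For $\rho\le1/8$, we have $\chi(\rho)\ge\frac49\rho^2-1.1\beta\rho-\beta^4\ge-0.7\beta^2$. For $\rho\ge1/8$, we have $\chi(\rho)\ge\frac18(\frac1{18}-0.011)-\beta^4\ge50\beta^2$. This proves the lemma for phases that end without a cut.

*Step 5: a cut.* Suppose that the test of $x_0$ fails, and let $x$ lie in the new polytope. If $\rho\ge1/8$, then (7) already gives an increase of $49\beta^2$. So let $\rho\le1/8$.

Define $m_0$ and $\zeta_0$ from $x_0$ as in Step 1. By Lemma 2 and (2), $m_0\ge0.88$ and $\|\zeta_0\|_H\le0.137$. Let $f=(x,1)-(m/m_0)(x_0,1)$. For every old cut,
$$
b_a(x)^\top f=\frac{(v_a-\bar v)^\top(\zeta-\zeta_0)}{1+t_a},
\qquad\text{and hence}\qquad
f^\top W_w(x)f\le\frac{\|\zeta-\zeta_0\|_H^2}{n(1-\rho)^2}\le\frac1{10n}.
$$
The new cut vanishes at $x_0$, so its vector $b$ at $x$ satisfies $b^\top f=1$. By Cauchy–Schwarz, $b^\top W_w(x)^{-1}b\ge10n$.

Give weight $1/n$ to the new cut, and multiply the other weights by $1-1/n$. This multiplies the determinant by at least $10(1-1/n)^{n-1}\ge10/e$. The new $\varphi(x)$ therefore exceeds $\varphi_w(x)$ by more than $1/2$, and (7) completes the proof. $\square$

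**Lemma 4 (Basic bound).** *Run Algorithm 1 on arbitrary vectors $g_1,\dots,g_M$. Let $z_k$ be the decision and $h_k$ the value of $h$ in round $k$. Then all $z_k$ lie in $\mathcal X_\nu$, and for every $x\in\mathcal X_\nu$,*
$$
\sum_{k=1}^M\Big[g_k^\top(z_k-x)-\frac\sigma2\|z_k-x\|^2\Big]\le F_0+\frac{h_0R^2}2+4\sum_{k=1}^M\frac{\|g_k\|^2}{h_k}.\tag{8}
$$
*If $F\le\bar F$ on $\mathcal B$ throughout the run, the number of tests is*
$$
\mathcal O\big(d^2\log(2\kappa\bar F/F_0)+d\log(1+\sigma M/h_0)\big).
$$

*Proof.* Feasibility is Lemma 2. By Lemma 3 and induction, $F>0$ on $\mathcal X_\nu$ at all times, which gives (8).

As in (4), $\det W_w(x)$ is the determinant of the $w$-covariance of the vectors $\nabla a/a(x)$. For uniform weights on the initial cuts, the variation within the pairs $R\pm e_j^\top x$ makes this covariance at least $I/(dR^2)$. So initially
$$
\min\Phi\ge n\log F_0-d\log(R\sqrt d).
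$$
At $x^\circ$, the covariance always has trace at most $r^{-2}$. So at all times
$$
\min\Phi\le n\log\bar F-d\log(r\sqrt d).
$$
At most $\log_2(1+\sigma M/h_0)$ phases end because the curvature has doubled. By Lemma 3, the number of phases is therefore $\mathcal O(d\log(2\kappa\bar F/F_0)+\log(1+\sigma M/h_0))$. Each phase makes at most $4d$ tests. $\square$

### A.2 Proof of the theorem

All units pass the same vectors to their copies, so they play and test the same points. Each copy runs for $M$ rounds, with $\|g_k\|\le G$ and $h_k=h_0$. The right-hand side of (8) is at most $(\frac16+\frac32+\frac43)GR\sqrt M=3GR\sqrt M$. By convexity,
$$
\mathsf{SReg}(T)\le2ND\cdot3GR\sqrt M=3\sqrt2\,NGR\sqrt{DT}.
$$
All decisions lie in $\mathcal X_\nu$, which bounds $\mathsf{CACV}$. We can take $\bar F=3GR\sqrt M+2GRM$, which bounds $\mathsf{Eval}$.

Finally, let $\nu=GR/T$ and $x\in\mathcal X$. The ball $(1-\frac1{2T})x+\frac1{2T}\mathcal B$ lies in $\mathcal B$ and within distance $R/T$ of $x$. It therefore lies in $\mathcal X_\nu$. $\square$

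## Appendix B. Proof of Theorem 2

Strong convexity and Assumption 2 imply $R\le G/\sigma$. The average loss of a block is $\sigma$-strongly convex, so the left-hand side of (8) bounds the regret of a copy.

Before round $k$, the curvature of $F$ is $\sigma k$, and this is less than $2h_k$. The right-hand side of (8) is thus at most
$$
\frac{3G^2}{2\sigma}+\frac{8G^2}\sigma\sum_{k=1}^M\frac1k\le\frac{10G^2}\sigma(1+\log M).
$$
Multiplying by $2ND$ gives the regret bound. Since $\bar F=\mathcal O(MG^2/\sigma)$, Lemma 4 gives the other two bounds. $\square$

## Appendix C. Proof of Theorem 3

The losses will force the algorithm to track a random walk whose endpoint is feasible. The feasible set will be spanned by that endpoint and the answers to the evaluations. We show that so few points cannot approximate the walk.

### C.1 Construction and key lemmas

Take $G=R=1$, and set
$$
K=2Q+256,\qquad \delta=\frac1{2\sqrt K},\qquad b=\Big\lceil\frac{256K}{\min\{K,d\}}\Big\rceil,\qquad s=2\delta\sqrt b+\delta\sqrt{\frac{6K\log K}d}.
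$$
Let $\xi_1,\dots,\xi_K$ be independent with law $\mathcal N(0,\delta^2I/d)$. Put $\mu_k=\xi_1+\dots+\xi_k$, $\ \mu_0=0$, and $u=\mu_K$.

**Losses.** Split the first $KL$ time-steps into $K$ periods of length $L=\lfloor T/K\rfloor$. If the algorithm plays $x(t)$ in period $k$, the loss is $x\mapsto g_t^\top x$, where $g_t$ is the unit vector along $x(t)-\mu_k$. If these two points coincide, $g_t=0$. Later losses are zero, and later evaluations are treated as part of period $K$.

**Answers.** In period $k$, let $Y$ be the span of the points $\mu_j$ with $j\le k$ and $j$ a multiple of $b$. We keep a set $\mathcal O_1$, initially $\mathcal B$, and let
$$
\mathcal W=\mathcal O_1\cap\{x:\operatorname{dist}(x,Y)\le s\}.
$$
An evaluation at $x$ is answered by the projection $\hat x$ of $x$ onto $\mathcal W$. If $\operatorname{dist}(\hat x,Y)=s$, let $w$ be the unit vector along the component of $\hat x$ orthogonal to $Y$, and intersect $\mathcal O_1$ with $\{x':w^\top x'\le s\}$.

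**Lemma 5 (Consistency).** *All answers lie in the final $\mathcal O_1$. They are the true projections onto every closed convex subset of the final $\mathcal O_1$ that contains them.*

*Proof.* A new halfspace contains the current cylinder $\{\operatorname{dist}(\cdot,Y)\le s\}$, so adding it leaves $\mathcal W$ unchanged. Enlarging $Y$ enlarges $\mathcal W$. Thus $\mathcal W$ only grows, which proves the first claim.

The origin is interior to both $\mathcal O_1$ and the cylinder. The normal cone of $\mathcal W$ at $\hat x$ is therefore the sum of their normal cones. That of the cylinder is either $\{0\}$ or the ray through $w$. Hence $x-\hat x$ is normal at $\hat x$ to the updated $\mathcal O_1$, and to every subset of it containing $\hat x$. $\square$

The same argument applies to every initial part of the run. The answers are thus always those of a valid instance, so there are at most $Q$ of them. Padding with zeros, call them $\hat x_1,\dots,\hat x_Q$, and define
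$$
\mathcal X=\operatorname{conv}\{0,u,\hat x_1,\dots,\hat x_Q\}.
$$

Let $J=\lceil(80s/\delta)^2\rceil=\mathcal O(1+K\log K/d)$. For small $\gamma_0$ and large $d_0$,
$$
2J\log(Q+1)\le d/64.\tag{9}
$$
Call a $K\times Q$ matrix *admissible* if each row is a difference of two averages of $J$ vectors, each vector being zero or a standard basis vector. By (9), there are at most $e^{Kd/64}$ admissible matrices. For such a matrix $\Lambda$, let $\Pi_\Lambda$ be the projection onto the orthogonal complement of its column space. Let $\Xi$ be the $K\times d$ matrix with rows $\xi_k$.

Let $\mathcal E$ be the event on which the following hold.

1. $\|u\|\le1$, and for all $k$, $\ \|\xi_k\|\le2\delta$ and $\|\mu_k-\mu_{b\lfloor k/b\rfloor}\|\le2\delta\sqrt b$.
2. Every normal $w$ created in a period $k$ satisfies $w^\top(u-\mu_k)\le\delta\sqrt{6K\log K/d}$.
3. $\|\Xi\|_{\rm op}^2\le16\delta^2\max\{K,d\}/d$.
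4. $\|\Pi_\Lambda\Xi\|_F^2\ge K\delta^2/4$ for every admissible $\Lambda$.

By Gaussian concentration, each inequality in items 1 and 3 fails with probability at most $e^{-d/2}$. The run up to the end of period $k$ depends only on $\xi_1,\dots,\xi_k$. Given the past, the variable in item 2 is therefore a centered Gaussian of variance at most $\delta^2K/d$. So item 2 fails with probability at most $QK^{-3}$.

For a fixed $\Lambda$, the variable $(d/\delta^2)\|\Pi_\Lambda\Xi\|_F^2$ is chi-squared with at least $Kd/2$ degrees of freedom. It is below $Kd/4$ with probability at most $e^{-Kd/32}$. So item 4 fails with probability at most $e^{-Kd/64}$. Altogether, $\mathbb P(\mathcal E^c)\le1/K$ for large $d_0$.

A normal $w$ created in period $k$ is orthogonal to $\mu_{b\lfloor k/b\rfloor}$. On $\mathcal E$, items 1 and 2 then give $w^\top u\le s$, so $u$ lies in the final $\mathcal O_1$. By Lemma 5, the run is a genuine run on $\mathcal X$.

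**Lemma 6 (Incompressibility).** *On $\mathcal E$, $\ \sum_{k=1}^K\operatorname{dist}(\mu_k,\mathcal X)\ge K\delta/60$.*

*Proof.* Let $r_k=\operatorname{dist}(\mu_k,\mathcal X)$, so that $r_0=0$. The span of $u$ and the final $Y$ has dimension at most $K/b+1\le\min\{K,d\}/128$. Let $\Pi$ be the projection onto its orthogonal complement. Then $\Pi\mathcal X$ is the hull of $0$ and the vectors $\Pi\hat x_i$, each of norm at most $s$.

Given a point of this hull, sample $J$ of these vectors independently according to its convex weights. Their average has mean squared error at most $s^2/J$. So every point of $\Pi\mathcal X$ is within $\delta/80$ of some such average.

It follows that $\Pi\xi_k$ is within $r_k+r_{k-1}+\delta/40$ of a difference of two averages. It is also within $2\delta$ of $0$. Choose the better of these two approximations for each $k$. If $V$ is the matrix with rows $\Pi\hat x_i$, we obtain an admissible $\Lambda$ with
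$$
\|\Xi\Pi-\Lambda V\|_F^2\le\sum_k2\delta\Big(r_k+r_{k-1}+\frac\delta{40}\Big)\le4\delta\sum_kr_k+\frac{K\delta^2}{20}.
$$
On the other hand, items 3 and 4 give
$$
\|\Xi\Pi-\Lambda V\|_F^2\ge\|\Pi_\Lambda\Xi\Pi\|_F^2\ge\|\Pi_\Lambda\Xi\|_F^2-\frac{\min\{K,d\}}{128}\|\Xi\|_{\rm op}^2\ge\frac{K\delta^2}8 .
$$
Comparing the two bounds proves the lemma. $\square$

### C.2 Proof of the theorem

Let $k(t)$ be the period containing $t$, and let $Z=\sum_{t\le KL}g_t^\top(\mu_{k(t)}-u)$. Each term has mean zero and second moment at most $\delta^2K/d$. By Cauchy–Schwarz,
$$
\mathbb E[Z\mathbf 1_{\mathcal E}]=-\mathbb E[Z\mathbf 1_{\mathcal E^c}]\ge-KL\delta\sqrt{K/d}\,\sqrt{\mathbb P(\mathcal E^c)}\ge-\frac{KL\delta}{\sqrt d}.
$$
Hence some outcome in $\mathcal E$ has $Z\ge-2KL\delta/\sqrt d$. This outcome fixes $\mathcal X$ and the losses. Comparing with $u\in\mathcal X$, and using the triangle inequality and Lemma 6,
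$$
\mathsf{SReg}(T)+\mathsf{CACV}(T)\ge Z+\sum_{t\le KL}\Big(\|x(t)-\mu_{k(t)}\|+\operatorname{dist}(x(t),\mathcal X)\Big)\ge KL\delta\Big(\frac1{60}-\frac2{\sqrt d}\Big).
$$
Since $KL\ge T/2$ and $K\le258Q$, this is $\Omega(T/\sqrt Q)$ for large $d_0$. $\square$

## Appendix D. Proof of Theorem 4

Here the losses repeatedly make all older answers useless. Each time, the algorithm needs order $d$ new ones.

Let $m=\lfloor d/4\rfloor$ and $L=\lfloor\log(1/\varepsilon)/(18\log d)\rfloor$. Write $x=(v,a_1,b_1,\dots,a_m,b_m)$ with $v\in\mathbb R^{d-2m}$, and let
$$
\mathcal X=\{x:\ \|v\|\le1,\ \ a_i^2\le b_i\le1\text{ for all }i\}.
$$
Take $R=\sqrt d$ and $G=3$. Suppose that an algorithm always makes fewer than $Lm^2$ evaluations, and that its regret and violation are always at most $V=3\sqrt d\,\varepsilon T$. We answer its evaluations by projections onto $\mathcal X$.

**Stages.** Stage $j\ge0$ begins when $jm$ answers have been given. During this stage, those answers are *old*, and the fewer than $m$ later ones are *fresh*. Write $j=lm+i-1$ with $1\le i\le m$, and call $l$ the *level*. Note that $l<L$. Let $\Delta_l=d^{-4l-2}$ and $\tau_{i,-1}=0$.

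At the start of the stage, we choose $\tau_{i,l}$ such that
$$
|\tau_{i,l}-\tau_{i,l-1}|\le\tfrac12d^{-4l},\qquad |a_i-\tau_{i,l}|\ge\Delta_l\ \text{ for every old answer}.\tag{10}
$$
This is possible. Answers that were already old in stage $j-m$ satisfy the second condition automatically, because $\Delta_{l-1}-\frac12d^{-4l}\ge\Delta_l$. The at most $m^2$ other old answers exclude a set of length at most $2m^2\Delta_l<d^{-4l}$. Note also that $|\tau_{i,l}|\le1$.

**Losses.** A *period* is a maximal run of decisions with no evaluation between them. Each level has at most $m^2$ periods. Throughout a period of stage $j$, the loss is
$$
f(x)=b_i-2\tau_{i,l}a_i+\tau_{i,l}^2-\Delta_l^2\,e^\top v .
$$
The constant term does not affect the regret. The unit vector $e$ is chosen orthogonal to the $v$-parts of the fresh answers. It is also chosen orthogonal to $\theta$, the sum of the vectors $\Delta_{l}^2e$ used in all earlier time-steps. These are at most $m<d-2m$ linear conditions. The function $f$ is $3$-Lipschitz.

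**Loss of the algorithm.** On $\mathcal X$, we have $f(x)\ge(a_i-\tau_{i,l})^2-\Delta_l^2e^\top v$. So $f\ge0$ at the old answers by (10), and at the fresh answers by orthogonality. Also $f\ge0$ at the point $x_0\in\mathcal X$ with $v=0$, all $a_i=0$ and all $b_i=1$. Thus $f\ge0$ on the hull $\mathcal X'$ of $x_0$ and the answers given so far.

Up to the end of the period, the run is also a valid run on the feasible set $\mathcal X'$. The distances from the decisions of this period to $\mathcal X'$ therefore sum to at most $V$. The algorithm's loss is thus at least $-3V$ in each period, and at least $-3Lm^2V$ over any set of periods.

**Loss of the comparator.** Let $A_l$ be $\Delta_l^2$ times the number of time-steps of level $l$. Let $l^\star$ maximize $2^{-l}A_l$, and put $A=A_{l^\star}$. Some level has at least $T/L$ time-steps, so
$$
\sum_{l\le l^\star}A_l\le2A,\qquad A\ge2^{-L}d^{-8L-4}\,T/L .
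$$
Replace all losses after level $l^\star$ by zero. This does not change the earlier part of the run.

Each period adds to $\theta$ a vector orthogonal to it. By Cauchy–Schwarz over the periods of level $l^\star$, the final $\theta$ has norm at least $A/m$. Define $x^\star\in\mathcal X$ by taking $v=\theta/\|\theta\|$, $\ a_i$ equal to the latest $\tau_{i,l}$, and $b_i=a_i^2$. By (10), $|a_i-\tau_{i,l}|\le d^{-4l-4}=\Delta_l/d^2$ in every stage used. The total loss of $x^\star$ is therefore at most
$$
\frac{2A}{d^4}-\frac Am\le-\frac Ad .
$$

The regret guarantee now gives $A/d\le(1+3Lm^2)V\le Ld^{5/2}\varepsilon T$. Since $2^LL^2\le d^L$, this implies $\varepsilon\ge d^{-9L-8}\ge d^{-17L}$. That contradicts $\varepsilon\le d^{-18L}$. $\square$

## Appendix E. Proof of Theorem 5

*Lower bound.* Theorem 3 gives $Q^\star=\Omega(\min\{\varepsilon^{-2},d^2/\log^2d\})$. For $\varepsilon\ge d^{-18}$, this is $\Omega(q/\log^3d)$. For $\varepsilon\le d^{-18}$, Theorem 4 gives $\Omega(q/\log d)$.

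*Upper bound.* Run Algorithm 1 for $T$ rounds with $\nu=\varepsilon GR$, $\ F_0=\varepsilon GRT/4$, $\ h_0=\varepsilon GT/(2R)$ and $\sigma=0$. By (8), the regret is at most $\varepsilon GRT/2+8GR/\varepsilon\le\varepsilon GRT$. As in Appendix A.2, we may take $\kappa=2/\varepsilon$, and $\bar F/F_0=\mathcal O(1/\varepsilon)$. Hence $Q^\star=\mathcal O(d^2\log(1/\varepsilon))$.

It remains to treat the case $q=\varepsilon^{-2}$. Then $\varepsilon>d^{-18}$, so $\log(1/\varepsilon)=\mathcal O(\log d)$. We use the following result of [7, Theorem 1]. For $G$-Lipschitz convex losses and a $G$-Lipschitz convex constraint on $\mathcal B$, a deterministic algorithm with one evaluation per round has regret $\mathcal O(GR\sqrt k)$ and violation $\mathcal O(GR\sqrt k\log k)$ over $k$ rounds. Applying it to $k=\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))\le T$ blocks of nearly equal length gives $Q^\star=\mathcal O(q\log^2d)$. $\square$

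## Appendix F. Proof of Theorem 6

Let $\tilde\ell_{i,t}(x)=\mathbb E\,\ell_{i,t}((1-\pi)x+\pi Rv)$, with $v$ uniform in the unit ball. On $\mathcal B$, this function is convex, $G$-Lipschitz, and within $2\pi GR$ of $\ell_{i,t}$. By the smoothing identity of [27], the estimator has mean $\nabla\tilde\ell_{i,t}(z)$. Its norm is at most $dC/(\pi R)$.

The $ND$ estimators of a block are independent given the past, so their average satisfies $\mathbb E\|g\|^2\le\tilde G^2$. Taking expectations in (8) at the best fixed decision gives
$$
\mathbb E\,\mathsf{SReg}(T)\le3\sqrt2\,N\tilde GR\sqrt{DT}+4\pi NGRT\le3\sqrt2\,NGR\sqrt{DT}+\frac{3\sqrt2\,dC\sqrt{NT}}\pi+4\pi NGRT .
$$
If $\pi<1$, substituting its value proves the regret bound. If $\pi=1$, the stated bound exceeds the trivial bound $2NGRT$.

Finally, $\|g\|\le\tilde G\sqrt{ND}$ surely, so $\bar F/F_0=\mathcal O(NT)$. Lemma 4 gives the bounds on $\mathsf{CACV}$ and $\mathsf{Eval}$. $\square$
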